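# Dynamical Functional Theory from Every Initial State for Noisy Discrete-Time Dynamics with Invariant Random Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy discrete-time dynamics coupled by an orthogonally invariant random matrix with bounded spectrum. The dynamical functional theory of Opper, Çakmak and Winther requires an initial state that is independent of the couplings. We remove this requirement. Outside a set of matrices of probability $e^{-cN^2}$, their effective process, with connected correlations and a site-dependent field, describes any fixed number of steps from all initial states simultaneously.

We apply this to an auxiliary-field sampler of the Ising Gibbs distribution, at any temperature and from any start. At all but a vanishing fraction of the times in any interval of diverging length, however late, the path of a typical spin over a bounded window solves closed causal equations. Their only input, which we do not compute, is the current distribution of local fields. This determines the equilibrium dynamics from the statics without assuming mixing or replica symmetry. The limiting states satisfy the TAP equations and the AT inequality, and their relaxation time diverges as that inequality becomes tight.

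## 1. Introduction

Dynamical functional theory (DFT) replaces a large disordered system by one variable subject to Gaussian noise and a retarded self-interaction. Opper, Çakmak and Winther [1] computed both for general invariant ensembles. They found that the memory kernel is the R-transform of the response, and used this to design algorithms for the TAP equations. Fan [2] proved the corresponding state evolution, and Fan, Misiakiewicz, Wang and Wen [3] proved a version for Langevin dynamics.

The disorder average in this theory needs an initial state that is independent of the couplings. The state reached by a long run is not independent of them, so the theory cannot be restarted. It therefore gives no account of times that grow quickly with $N$, of glassy initial states, or of equilibrium at low temperature. Yet these are the situations in which the lasting dependence on initial conditions discussed in [1] matters most. The rigorous extensions known to us use extra structure: a contracting iteration, for up to $N/\mathrm{polylog}\,N$ steps [4], high temperature [3], or spherical symmetry [5].

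In this paper we prove a DFT that holds for all initial states at once (Theorem 1), and so can be restarted at any time. For a reversible sampler we then eliminate the unknown history. What remains is a closed theory indexed by one distribution on the real line (Theorem 2). It applies after polynomially or exponentially many steps and in equilibrium, whether or not replica symmetry is broken. The de Almeida–Thouless (AT) condition turns out to hold for every limiting state (Theorem 3).

Several ingredients have predecessors.

- Dynamical TAP equations were derived heuristically by Biroli [6] and, through extended Plefka expansions, in [7, 8].
- Stationary equations with a frozen field go back to Sompolinsky and Zippelius [9], and equilibrium initial terms to [10].
- The idea that orthogonal replicas give enough concentration for a union bound over states comes from the static TAP theory of [11, 12].
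- The control of fluctuation-dissipation violations by entropy production is due to Cugliandolo, Dean and Kurchan [13].

Section 2 fixes the ensemble and Section 3 states the uniform DFT. Section 4 gives the closed theory with examples, and Section 5 treats the AT condition. Section 6 is a discussion. The two main proofs are in the Appendices.

## 2. Invariant Ensembles and TAP Equations

We write $\langle x,x'\rangle=x^\dagger x'/N$ and $|x|^2=\langle x,x\rangle$, with the same normalization for arrays having $N$ rows. A vector is $o(1)$ if this norm tends to zero. The Gibbs distribution on $\{\pm1\}^N$ is

$$P(S)\propto\exp\left(\tfrac12S^\dagger JS+h^\dagger S\right),\qquad J=O^\dagger\Lambda O. \tag{1}$$

Throughout, $O$ is Haar orthogonal. The diagonal matrix $\Lambda$ is deterministic, its entries lie in a fixed compact interval $I$, and their empirical law tends to $\mu$. An independent random spectrum is handled by conditioning. The inverse temperature is absorbed in $\Lambda$. We keep the diagonal of $J$, which does not affect $P$.

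### 2.1 The R-transform

Let $\lambda_+=\max\operatorname{supp}\mu$ and $F(x)=\int d\mu(\lambda)/(x-\lambda)$ for $x\ge\lambda_+$. For $0<\chi\le F(\lambda_+)$ put

$$R(\chi)=F^{-1}(\chi)-1/\chi .$$

Its Taylor series at zero is $\sum_{n\ge1}c_n\chi^{n-1}$, where the $c_n$ are the free cumulants. If $F(\lambda_+)$ is finite, we continue $R$ as a constant beyond it, and $R'$ denotes the left derivative.

For a strictly lower triangular matrix $\mathcal G$ define the following commuting polynomials in $\mathcal G$:

$$\hat{\mathcal G}=R(\mathcal G),\qquad L_\lambda=\big(1-\mathcal G(\lambda-\hat{\mathcal G})\big)^{-1},\qquad B_\lambda=(\lambda-\hat{\mathcal G})L_\lambda. \tag{2}$$

Then $L_\lambda=1+\mathcal GB_\lambda$. The power series identity $F(1/x+R(x))=x$ gives

$$\int L_\lambda\,d\mu=1,\qquad\int B_\lambda\,d\mu=0. \tag{3}$$

### 2.2 The TAP equations

The TAP equations of Parisi and Potters [14], proved at high temperature in [15], are

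$$m=\tanh\big(h+Jm-R(1-|m|^2)\,m\big). \tag{4}$$

Adding a multiple of the identity to $J$ changes neither (1) nor (4).

## 3. Dynamical Functional Theory for an Arbitrary Initial State

### 3.1 The dynamics

For $0\le t\le T$ we consider the general dynamics of [1, Section 3], with noise added:

$$m_i(t)=f_t\big(a_i,\{\gamma_i(s),m_i(s)\}_{s<t},Z_i(t)\big),\qquad\gamma(t)=h+Jm(t)+b(J)\zeta(t). \tag{5}$$

The $Z_i(t)\in\mathbb R^d$ and $\zeta(t)\in\mathbb R^N$ are independent standard Gaussians, and $b$ is continuous. The site data $a_i\in\mathbb R^k$ contain $h_i$, the initial state and any other parameters. **They may depend on $J$ in any way.**

We assume that the $f_t$ are measurable, that $|f_t|\le1$, and the following.

- **(R1)** For each value $x$ of its other arguments, $f_t$ is jointly continuous at $(x,z)$ for almost every $z$.
- **(R2)** If one site is driven by $\gamma=\eta+Km$, with $K$ lower triangular, then $\mathbb E\,m(t)$ is differentiable in $\eta$. Its gradient is continuous in $(a,\eta,K)$, and is bounded when $K$ is bounded.

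These conditions hold for $C^1$ rules with bounded derivatives. They also hold for Ising spins with parallel or randomly thinned heat-bath updates, because $\mathbb E\,m(t)$ is then a finite sum of products of smooth transition probabilities.

### 3.2 The effective process

The effective process at site $i$ uses the rule $f_t$ and the field

$$\gamma_i(t)=\theta_i(t)+\sum_{s\le t}\hat{\mathcal G}(t,s)m_i(s)+\phi_i(t),\qquad\phi_i\sim\mathcal N(0,\mathcal C_\phi), \tag{6}$$

with $\phi_i$ independent of $Z_i$. Write $\mathbb E_i$ for its expectation. The parameters are fixed by (2) and

$$\bar m_i(t)=\mathbb E_i\,m_i(t),\qquad\mathcal G(t,s)=\frac1N\sum_i\frac{\partial\bar m_i(t)}{\partial\theta_i(s)},\qquad\mathcal C=\frac1N\sum_i\operatorname{Cov}_i(m_i), \tag{7}$$

$$\mathcal C_u=\mathcal C-\mathcal G\mathcal C_\phi\mathcal G^\dagger,\qquad\mathcal C_\phi=\int\big(B_\lambda\mathcal C_uB_\lambda^\dagger+b(\lambda)^2L_\lambda L_\lambda^\dagger\big)\,d\mu(\lambda), \tag{8}$$

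together with the dynamical TAP equations

$$\theta(t)=h+J\bar m(t)-\sum_{s\le t}\hat{\mathcal G}(t,s)\bar m(s). \tag{9}$$

The derivative in (7) is taken at fixed $\hat{\mathcal G}$ and $\mathcal C_\phi$.

This system has a unique solution, found forward in time. The fields before time $t$ determine (7) up to time $t$. By Gaussian integration by parts, $\mathcal C_u$ is the site-averaged covariance of $u_i=m_i-\bar m_i-\mathcal G\phi_i$. Hence (8) extends $\mathcal C_\phi$ to time $t$ as a positive semidefinite matrix, and (9) gives $\theta(t)$. By (R2), all the matrices are bounded uniformly in $N$ and $a$.

For $b=0$, equation (8) is the covariance formula of [1]. To see this, let $x$ denote left multiplication by $\mathcal G$ and $x'$ right multiplication by $\mathcal G^\dagger$, and put $\Delta=(R(x)-R(x'))/(x-x')$. Partial fractions give $\int B_\lambda(x)B_\lambda(x')\,d\mu=\Delta/(1-xx'\Delta)$. Thus (8) becomes

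$$\mathcal C_\phi=\Delta\,\mathcal C=\sum_{n\ge2}c_n\sum_{j=0}^{n-2}\mathcal G^j\mathcal C(\mathcal G^\dagger)^{n-2-j}.$$

The differences from [1] are that $\mathcal C$ is connected and that $\theta$ retains the given matrix $J$.

**Theorem 1.** *Fix $T$, a rule satisfying (R1) and (R2), constants $A,\varepsilon>0$, a bounded continuous $\Phi$, and continuous functions $b,p$ on $I$. There is $c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN^2}$ over $O$. For every $a$ with $|a|\le A$ and every $v$ with $|v|\le1$, each inequality below has probability at least $1-e^{-cN}$ over the noise.*

(i) $\ \Big|\frac1N\sum_i\big(\Phi(a_i,Z_i,\gamma_i,m_i)-\mathbb E_i\Phi\big)\Big|\le\varepsilon$.

(ii) $\ |\langle v,m(t)-\bar m(t)\rangle|\le\varepsilon$.

(iii) $\ \big|\langle X,p(J)X'\rangle-\int p(\lambda)\,\mathbb E[X_\lambda X'_\lambda]\,d\mu\big|\le\varepsilon$.

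*In (iii), each of $X,X'$ is one of the vectors $m(t)-\bar m(t)$ or $\zeta(t)$. The scalar $X_\lambda$ is the corresponding component of $L_\lambda(u+b(\lambda)\mathcal G\zeta)$ or of $\zeta$, where $u\sim\mathcal N(0,\mathcal C_u)$ and $\zeta\sim\mathcal N(0,1)$ are independent vectors in $\mathbb R^{T+1}$.*

The proof is in Appendix A. By (ii), equation (9) computes the vectors of mean magnetizations up to $o(1)$, from any start, with $T+1$ multiplications by $J$.

The exponent $N^2$ is optimal unless $\mu$ is a point mass. With probability at least $e^{-CN^2}$, the matrix $O$ is close to the identity in operator norm. For $b=0$ and independent random signs $m(0)$, the vector $(J-c_1)m(0)$ is then close to one with bounded entries, whereas (6) predicts a Gaussian.

## 4. The Closed Theory at Arbitrary Times

We now shift $J$ so that $I\subset(0,\infty)$, and fix an update probability $\rho\in(0,1]$. One step of the auxiliary-field sampler (see [16] for $\rho=1$) computes

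$$\gamma(t)=h+JS(t)+J^{1/2}\zeta(t). \tag{10}$$

It then selects sites by independent Bernoulli($\rho$) marks $w_i(t)$, and draws the spins $S_i(t+1)$ independently with means

$$e_i(t)=w_i(t)\tanh\gamma_i(t)+(1-w_i(t))S_i(t). \tag{11}$$

If $S(t)\sim P$, the pair $(S(t),\gamma(t))$ has density proportional to $\exp\big(S^\dagger\gamma-\frac12(\gamma-h)^\dagger J^{-1}(\gamma-h)\big)$. So the sampler is reversible for (1). Theorem 1 applies to it with $b(\lambda)=\sqrt\lambda$.

### 4.1 The single-spin equations

Let $\nu$ be a probability law on $\mathbb R$, and put $q=\int\tanh^2y\,d\nu$ and $\chi=1-q$. Draw $y\sim\nu$, and then a spin $S(0)$ with mean $\tanh y$. Let $\psi$ be an independent centred Gaussian process with covariance $M(|t-s|)$. Update the spin by (11), with independent noise, in the field

$$\gamma(t)=y+\psi(t)+M(t)S(0)+\sum_{s=1}^t\hat{\mathcal G}(t-s)S(s). \tag{12}$$

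Put $C(t)=\mathbb E\,S(t)S(0)$, and let square brackets denote generating series. The self-consistency conditions are

$$\mathcal G[z]=\sum_{t\ge1}\big(C(t-1)-C(t)\big)z^t,\qquad\hat{\mathcal G}[z]=R(\mathcal G[z]),\qquad M(t)=R(\chi)-\sum_{k<t}\hat{\mathcal G}(k). \tag{13}$$

The field at time $t$ involves only $C(0),\dots,C(t-1)$. Hence there is at most one solution for each $\nu$. When it exists, we write $\mathsf P_\nu$ for the law of $(S(t),\gamma(t))_{t\ge0}$.

**Theorem 2.** *For almost every sequence of matrices $J$, the following holds. Choose any fields with $\sup_N|h|<\infty$, any initial distributions, and any time intervals whose lengths tend to infinity with $N$. All these choices may depend on $J$. Let $\tau$ be uniform in the interval and independent of the run, and let*

$$\pi_N=\frac1N\sum_i\delta_{(S_i(\tau+t),\,\gamma_i(\tau+t))_{t\ge0}}.$$

*The sequence $\pi_N$ is tight. Every limit in distribution is almost surely equal to $\mathsf P_\nu$ for some, possibly random, $\nu$ with $\chi\le F(\lambda_+)$.*

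*This limit process is stationary. Its time averages of $S$ and $\gamma$ converge in $L^2$ to $\tanh y$ and $y+R(\chi)\tanh y$, respectively.*

Paths carry the product topology. The proof is in Appendix B. The position of the interval is unrestricted, and its length may diverge arbitrarily slowly. For a start from the Gibbs distribution we may take $\tau=0$.

### 4.2 The local fields determine the dynamics

**Corollary 1.** *The law $\mathsf P_\nu$ is determined by the law of $\gamma(0)$. In particular, suppose that the empirical distribution of the local fields $h+JS$ under (1) converges in probability to a fixed law $\varrho$. Then the equilibrium dynamics converges in probability to the unique law of the form $\mathsf P_\nu$ under which $\gamma(0)\sim\varrho*\mathcal N(0,c_1)$.*

*Proof.* By (12) at $t=0$, the spin $S(0)$ has conditional mean $\tanh\gamma(0)$. So the law of $\gamma(0)$ fixes that of $(S(0),\gamma(0))$. Put $\omega(t)=y+\psi(t)+M(t)S(0)$ and $D(t)=\sum_{k<t}\hat{\mathcal G}(k)$. Then

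$$\mathbb E\big[e^{i\sum k_t\omega(t)}\,\big|\,S(0)\big]=\mathbb E\big[e^{i\gamma(0)\sum k_t}\,\big|\,S(0)\big]\exp\Big(\tfrac12\sum_{t,s}k_tk_sD(|t-s|)-iS(0)\sum_tk_tD(t)\Big).$$

Neither $\nu$ nor $\chi$ appears on the right. Knowing $C$ up to time $t-1$ therefore fixes the law of the process up to time $t$, and uniqueness follows by induction.

For the second claim, Theorem 1 with $T=0$ identifies the limiting law of $\gamma(0)$. All limits in Theorem 2 then coincide. ∎

### 4.3 Consistency with the TAP equations

Let $m^{(\ell)}=\ell^{-1}\sum_{t<\ell}S(\tau+t)$. Let $r_\ell$ be the norm of the difference between the two sides of (4) at $m^{(\ell)}$.

**Corollary 2.** *In the setting of Theorem 2, $\ \lim_{L\to\infty}\limsup_N\mathbb E\min_{\ell\le L}r_\ell=0$.*

*Proof.* Otherwise there are $\varepsilon>0$ and $N_j\to\infty$ with $\mathbb E\min_{\ell\le j}r_\ell\ge\varepsilon$ at size $N_j$. Pass to a subsequence along which $\pi_N$ converges. The vector $h+Jm^{(\ell)}$ differs from the time average of $\gamma$ by $O(\ell^{-1/2})$ in expected norm. The last assertion of Theorem 2 and bounded convergence then give $\limsup_j\mathbb E\,r_\ell\to0$ as $\ell\to\infty$, a contradiction. ∎

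### 4.4 Example 1: The SK model

Let $J$ be $\beta$ times a GOE matrix plus $c_1>2\beta$. Then $R(x)=c_1+\beta^2x$, so $\hat{\mathcal G}(0)=c_1$ and $M(0)=c_1+\beta^2\chi$. For $t\ge1$,

$$\hat{\mathcal G}(t)=\beta^2\big(C(t-1)-C(t)\big),\qquad M(t)=\beta^2\big(C(t-1)-q\big).$$

These are discrete-time equations of Sompolinsky–Zippelius type, here valid for every $\beta$.

### 4.5 Example 2: The random orthogonal model

Let $\mu$ give equal mass to $c_1\pm\beta$, with $c_1>\beta$. The series $K=\hat{\mathcal G}-c_1$ solves

$$K[z]=\mathcal G[z]\big(\beta^2-K[z]^2\big).$$

This gives the memory coefficients recursively, including for glassy initial states.

## 5. The AT Condition and the Relaxation Time

In [1], the AT line is where the decay time of an algorithm near one fixed point diverges. The same quantity constrains every limit in Theorem 2.

**Theorem 3.** *For almost every limit $\mathsf P_\nu$ in Theorem 2, put $\alpha=\int(1-\tanh^2y)^2d\nu$. Then*

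$$\alpha R'(\chi)\le1,\qquad\sum_{t\ge0}\big(C(t)-q\big)\ \ge\ \frac{\chi+\alpha R(\chi)}{2\big(1-\alpha R'(\chi)\big)}.$$

*In particular, the sum is infinite if $\alpha R'(\chi)=1$.*

*Proof.* Let $0<z<1$ and $X=\sum_t(C(t)-q)z^t$. Appendix B.3 shows that $C$ decreases to $q$, and that $\hat{\mathcal G}[z]=R(\mathcal G[z])$ holds as an identity of numbers. From (13),

$$\chi-\mathcal G[z]=(1-z)X,\qquad\sum_tM(t)z^t=\hat{\mathcal G}[z]+\Delta_zX,\qquad\Delta_z=\frac{R(\chi)-R(\mathcal G[z])}{\chi-\mathcal G[z]}.$$

Put $U=\sum_tz^t(S(t)-\tanh y)$ and $V=\sum_tz^t\psi(t)$. Stationarity gives

$$(1-z^2)\,\mathbb EU^2=2X-\chi,\qquad(1-z^2)\,\mathbb EV^2=2\Delta_zX+2\hat{\mathcal G}[z]-R(\chi).$$

Let $C_y(t)=\mathbb E[S(t)S(0)\mid y]$. Since $y$ is a shift-invariant function of the distant future, the response formula (B.3) also holds conditionally on $y$. Gaussian integration by parts therefore yields

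$$\mathbb E[UV\mid y]=g_y\,\mathbb EV^2,\qquad g_y=1-(1-z)\sum_tC_y(t)z^t.$$

By Cauchy–Schwarz, $\mathbb EU^2\ge\alpha_z\mathbb EV^2$ with $\alpha_z=\mathbb Eg_y^2$. That is,

$$2X(1-\alpha_z\Delta_z)\ge\chi+\alpha_z\big(2\hat{\mathcal G}[z]-R(\chi)\big).$$

As $z\uparrow1$, the convergence of time averages gives $g_y\to1-\tanh^2y$ in $L^2$. Hence $\alpha_z\to\alpha$, and also $\Delta_z\to R'(\chi)$. The right side tends to $\chi+\alpha R(\chi)$, which is positive because $R(\chi)=M(0)$ is a variance. Both claims follow. ∎

## 6. Discussion and Outlook

The memory kernel found in [1] is correct from every state, however that state depends on the couplings. The dependence enters through the mean field (9). For the reversible sampler, the whole history reduces further to the law $\nu$.

Three limitations remain. We do not determine $\nu$, which depends on the history, and we do not describe correlations at time lags that grow with $N$. Our constants depend on the number of steps, so continuous-time Glauber dynamics is not covered. Finally, Theorem 1 needs randomness in the updates or in the initial draw to be informative: without it, (9) just restates the dynamics.

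## Appendix A. Proof of Theorem 1

Statement (ii) follows from (i). Include $v_i$ in $a_i$ and truncate it at level $L$, which changes the inner product by at most $2/L$. So we prove (i) and (iii).

### A.1 Centring the dynamics

Call a pair $(a,\theta)$ of bounded norm a *datum*. We take the bound large enough to include all solutions of (9) with $|a|\le A$. Every datum determines $\bar m$, $\mathcal G$ and $\mathcal C_\phi$ through (6)–(8), without reference to $O$.

Put $\tilde m=m-\bar m$. Define the *centred dynamics* by the rule $f_t$ and

$$\gamma=\theta+\hat{\mathcal G}\bar m+J\tilde m+b(J)\zeta. \tag{A.1}$$

When (9) holds, this is exactly (5). It therefore suffices to prove the theorem for (A.1), uniformly over all data.

With $\phi=\gamma-\theta-\hat{\mathcal G}m$ and $u=\tilde m-\mathcal G\phi$, equation (A.1) reads $\phi=(J-\hat{\mathcal G})(u+\mathcal G\phi)+b(J)\zeta$. Equivalently,

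$$\phi=B_Ju+L_Jb(J)\zeta,\qquad\tilde m=L_J\big(u+\mathcal Gb(J)\zeta\big). \tag{A.2}$$

A sequence of data is *convergent* if its empirical law converges weakly. Every sequence has a convergent subsequence. Along it, (R1), (R2) and induction on $t$ show that the matrices in (7) and (8) converge. The site-averaged effective law of $(a,\theta,Z,\gamma,m)$ also converges, say to $Q$. Changing the data by $o(1)$ leaves these limits unchanged and changes $\bar m$ by $o(1)$.

Under $Q$, the variable $Z(t)$ is independent of the other arguments of $f_t$. So $f_t$ is $Q$-almost everywhere continuous, and the continuous mapping theorem gives the following fact.

**(∗)** If the empirical law of an array of arguments of $f_t$ tends to its $Q$-law, then an $o(1)$ change of the array changes the output by $o(1)$.

### A.2 Data independent of the disorder

The next lemma uses the standard conditioning technique [2, 17, 18]. Related reductions to divergence-free iterations appear in [19].

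**Lemma 1.** *Take a deterministic convergent sequence of data and a Haar matrix $O$. Run (A.1) twice with independent noises. In probability, the empirical law of each run tends to $Q$, the error in (iii) tends to zero, and $\langle\tilde m^1(t),\tilde m^2(t)\rangle\to0$.*

*Proof.* The array $\hat\zeta=O\zeta$ is standard Gaussian and independent of $O$. We condition on it and on $Z$. By (A.2), a run alternates the operations

$$\hat u(t)=Ou(t),\qquad\hat\phi(t)=\big(B_\Lambda\hat u+L_\Lambda b(\Lambda)\hat\zeta\big)(t),\qquad\phi(t)=O^\dagger\hat\phi(t).$$

We claim by induction that, up to $o(1)$, the arrays $\phi$ and $\hat u$ computed so far have i.i.d. Gaussian rows with the limiting covariances $\mathcal C_\phi$ and $\mathcal C_u$. These Gaussian arrays are independent of one another, across the two runs, and of $(Z,\hat\zeta)$.

Assume the claim up to some operation, and recompute $u$ and $\hat\phi$ from the Gaussian arrays. By (∗), this changes them by $o(1)$. The law of large numbers now evaluates all inner products. Those among the $u$'s tend to $\mathcal C_u$, and those among the $\hat\phi$'s tend to $\mathcal C_\phi$ by (8). Those between different runs vanish, because each $u_i(t)$ is centred. Moreover,

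$$\langle u(t),\phi(s)\rangle\to0,\qquad\langle\hat\phi(t),\hat u(s)\rangle\to0. \tag{A.3}$$

The first limit follows from Gaussian integration by parts and (7). The second follows from (3).

Suppose the next operation is $Ou(t)$, and let $V$ be the subspace on which $O$ has been revealed. We maintain that $V$ contains the earlier $u$'s and $\phi$'s up to $o(1)$, and has an orthonormal basis within $o(1)$ of fixed linear combinations of them.

By (A.3), the projection of $u(t)$ on $V$ is, up to $o(1)$, its regression on the earlier $u$'s. The matrix $O$ sends this to the same combination of the earlier $\hat u$'s. If the norm of the remainder tends to zero, we reveal nothing. Otherwise we reveal its image, which is conditionally uniform on a sphere in $(OV)^\perp$. Since $\dim V$ is bounded, this image can be coupled to within $o(1)$ of the limiting norm times a new standard Gaussian vector.

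This continues the induction, including the description of $V$. The operation $O^\dagger\hat\phi(t)$ is symmetric. The three conclusions follow from the law of large numbers and (A.2). ∎

### A.3 Uniformity

**Lemma 2.** *Consider two deterministic sequences of runs of (A.1), one marked by $\circ$. Suppose that the marked runs have convergent data, bounded $|\zeta^\circ|$ and empirical laws tending to $Q$. Suppose that the data and noises of the two sequences differ by $o(1)$. Suppose also that*

$$\big(g(J)-g(J^\circ)\big)X^\circ=o(1) \tag{A.4}$$

*for $g\in\{\mathrm{id},b,p\}$ and all $X^\circ\in\{\tilde m^\circ(t),\zeta^\circ(t)\}$. Then the trajectories differ by $o(1)$, and so do the errors in (i) and (iii).*

*Proof.* Use induction on $t$. Fact (∗) controls $m(t)$. The identity $J\tilde m-J^\circ\tilde m^\circ=J(\tilde m-\tilde m^\circ)+(J-J^\circ)\tilde m^\circ$ and its analogue for $b(J)\zeta$ control $\gamma(t)$. The analogue for $p(J)$ gives (iii). ∎

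We use two standard consequences of concentration of measure [20].

- Two sets of Gaussian noise arrays, with probabilities at least $1/2$ and $e^{-o(N)}$, are at distance $o(1)$.
- Two subsets of $SO(N)$, with probabilities at least $1/2$ and $e^{-o(N^2)}$, are at Frobenius distance $o(\sqrt N)$. Indeed, the $r$-neighbourhood of the first has probability at least $1-2e^{-c_0Nr^2}$.

Changing the sign of a row of $O$ does not change $J$, so we may work on $SO(N)$.

Suppose the theorem fails. Then, along a subsequence, there is a set of matrices $O$ of outer probability $e^{-o(N^2)}$, each having a *bad* datum. This means a datum for which (i) or (iii) fails with noise probability at least $e^{-o(N)}$.

Cover the data by $e^{O(N\log N)}$ balls of radius $1/N$. One ball contains a bad datum for a set of matrices that still has outer probability $e^{-o(N^2)}$. Pass to a subsequence along which the centres of these balls are convergent.

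Apply Lemma 1 to the centres. It gives sets of matrices $O^\circ$, with probability tending to one, for which its conclusions hold in probability over the noise alone. By concentration, we can choose such an $O^\circ$, and a matrix $O$ having a bad datum in the ball, so that

$$\|O-O^\circ\|_F^2=o(N). \tag{A.5}$$

Fix these sequences. The mark $\circ$ now refers to runs with $O^\circ$ and the centre of the ball.

We claim that for any deterministic subspaces $V$ of dimension $o(N)$,

$$|P_V\tilde m^\circ(t)|\to0\quad\text{in probability}. \tag{A.6}$$

First, the operator norm of a second-moment matrix is at most its Hilbert–Schmidt norm. So, for $|v|=1$,

$$\mathbb E\langle v,\tilde m^\circ(t)\rangle^2\le\big(\mathbb E\langle\tilde m^{\circ1}(t),\tilde m^{\circ2}(t)\rangle^2\big)^{1/2}\to0. \tag{A.7}$$

The unit sphere of $V$ has a $1/2$-net of size $e^{o(N)}$. If (A.6) failed, then along a subsequence some $v$ in the net would satisfy $\langle v,\tilde m^\circ(t)\rangle\ge\delta>0$ with probability $e^{-o(N)}$. On the other hand, with probability tending to one, this inner product is $o(1)$, the norm $|\zeta^\circ|$ is bounded and the empirical law approaches $Q$. These two noise sets contain points at distance $o(1)$. This contradicts Lemma 2, applied with both matrices equal to $O^\circ$, and proves (A.6).

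By (A.5), each matrix $g(J)-g(J^\circ)$ has squared Frobenius norm $o(N)$ and bounded operator norm. It is therefore the sum of a bounded matrix of rank $o(N)$ and a matrix whose operator norm tends to zero. So (A.6) gives (A.4) in probability for $\tilde m^\circ$. For $\zeta^\circ$, the Frobenius bound gives it directly.

Hence there is a noise set of probability tending to one on which the marked run satisfies the hypotheses of Lemma 2, and has vanishing errors in (i) and (iii). This set is at distance $o(1)$ from the failure set of the bad datum of $O$. Lemma 2 gives a contradiction. ∎

## Appendix B. Proof of Theorem 2

By Borel–Cantelli, we may fix a sequence of matrices for which Theorem 1 eventually holds for each member of a countable dense family of parameters and test functions. We use it for runs started from product laws with arbitrary mean $e\in[-1,1]^N$. This includes deterministic starts.

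### B.1 Time reversal

Put $Y(t)=(\gamma(t),w(t),e(t))$, and let $X_0,X_1,\dots$ be the Markov chain $S(0),Y(0),S(1),\dots$. In equilibrium, $S(t)$ and $S(t+1)$ are conditionally independent given $Y(t)$, and each has the product law with mean $e(t)$. So the equilibrium chain, read backwards from any $X_n$, is again a run of the sampler.

**Lemma 3.** *Fix $j$ and $k$, and let $X$ be $S(\tau+j)$ or $Y(\tau+j)$. Consider an event concerning $X$ and two runs of $k$ steps from $X$. Suppose that, for independent runs, it has probability at most $e^{-cN}$, uniformly in $X$. Then its probability tends to zero when the runs are the actual future and the reversed actual past.*

*Proof.* Let $D_n$ be the relative entropy of the law of $X_n$ with respect to its equilibrium law. It is nonincreasing, and $D_0\le CN$ because $\min_SP(S)\ge e^{-CN}$.

By the chain rule, $D_{n-k}-D_n$ is the mean relative entropy, given $X_n$, of the reversed past with respect to a fresh run. The future is conditionally independent of the past and adds nothing. These differences sum over $n$ to at most $kCN$. Their average over $\tau$ is therefore $o(N)$, and times too close to zero have vanishing weight.

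Now use the inequality $\mathbb P_1(E)\le\big(D(\mathbb P_1\|\mathbb P_2)+\log2\big)/\log(1/\mathbb P_2(E))$. ∎

### B.2 The limiting process

Move the time origin to $\tau$, and solve (6)–(9) from the initial state $S(0)$. Second moment bounds give joint tightness of the following objects:

- the empirical law of the paths $(S,\gamma,w,\theta,\bar m)$;
- the matrices $\mathcal G$ and $\mathcal C_\phi$;
- the overlaps $\langle S(t),p(J)S(s)\rangle$, for $t,s\in\mathbb Z$ and rational polynomials $p$.

Pass to a convergent subsequence and use a Skorokhod representation. We fix a typical realization of the limit. From now on, $\mathbb E$ denotes expectation under its single-site law.

We may include $\theta$ and $\bar m$ in the site data. Theorem 1 then shows that this law satisfies (6) with $m=S$. In it, the triple $(S(0),\theta,\bar m)$, the Gaussian process $\phi$ and the update noise are independent. It has four more properties.

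**Stationarity.** Let $W$ be an empirical average of a bounded continuous function of $(S,\gamma,w)$ over a finite window, or one of the overlaps. By Theorem 1, in a run from a product law with mean $e$, the variable $W$ concentrates exponentially around a number $\overline W(e)$.

It also concentrates around $\overline W(S)$, where $S$ is the initial draw. So $\overline W(S)$ is close to $\overline W(e)$, except with exponentially small probability. Apply this to $S(j+1)$ given $Y(j)$, and, through Lemma 3, to $S(j)$ given $Y(j)$. The windows starting at $j$ and at $j+1$ then have the same limit.

Thus $(S,\gamma,w)$ is stationary, and the overlaps tend to numbers $C_p(|t-s|)$. We write $C=C_1$.

**Backward rule.** For every bounded function $\Psi$ of $\gamma(s)$ and the later spins and fields,

$$\mathbb E\big[w(s)\big(S(s)-\tanh\gamma(s)\big)\Psi\big]=0. \tag{B.1}$$

For continuous $\Psi$ depending on finitely many times, this is Hoeffding's inequality combined with Lemma 3 at $Y(s)$. A monotone class argument gives the general case.

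**Positivity.** By Theorem 1(ii), used twice, the overlap of two independent runs concentrates on the overlap of their means. Lemma 3 at $S(0)$ therefore gives

$$C_p(t+s)=\lim\langle\bar m(t),p(J)\bar m(s)\rangle. \tag{B.2}$$

At $Y(0)$ it gives a Gram representation of $C_p(t+s+1)$ in the same way. If $p\ge0$ on $I$, both Hankel matrices are positive semidefinite. Since $C_p$ is bounded, the Stieltjes moment theorem yields $C_p(t)=\int_{[0,1]}r^t\,d\sigma_p(r)$ with $\sigma_p\ge0$. In particular, $C_p$ is nonincreasing.

**Response.** Differentiate the transition probabilities and use (B.1). For $t>s$ this gives

$$\mathcal G(t,s)=\mathbb E\big[S(t)\,w(s)\big(S(s+1)-\tanh\gamma(s)\big)\big]=C(t-s-1)-C(t-s). \tag{B.3}$$

Hence $\mathcal G$ and $\hat{\mathcal G}$ are Toeplitz matrices, with the generating series in (13).

### B.3 The memory kernel

For the moment define $q=C(\infty)$ and $\chi=1-q=\mathcal G[1]$. Section B.4 identifies these with the values in Section 4.1.

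Put $\mathcal G_\lambda=\mathcal GL_\lambda$. For $t\ge1$, Theorem 1(iii) gives

$$\int\lambda p(\lambda)\,\mathcal G_\lambda(t)\,d\mu=\lim\big\langle p(J)S(t),\,\gamma(0)-h-JS(0)\big\rangle.$$

In a fresh run from $S(1)$, the vector $\gamma-h-JS(1)$ is an independent centred Gaussian. So, by Lemma 3 at $S(1)$, we may replace $\gamma(0)-h$ by $JS(1)$. The limit is then $C_{\lambda p}(t-1)-C_{\lambda p}(t)$, which is nonnegative for $p\ge0$. It follows that $\mathcal G_\lambda(t)\ge0$ on the support of $\mu$.

By (3), $\int\mathcal G_\lambda\,d\mu=\mathcal G$ and $\int\lambda\mathcal G_\lambda\,d\mu=\mathcal G\hat{\mathcal G}$. Thus $\mathcal G\hat{\mathcal G}$ has absolutely summable coefficients, and so does $\mathcal G_\lambda$ for $\mu$-almost every $\lambda$. Also, for $|z|\le1$,

$$\operatorname{Re}\frac{\mathcal G[z]}z=\int_{[0,1)}\operatorname{Re}\frac{1-r}{1-rz}\,d\sigma_1(r)\ge\frac{1-C(1)}2=\frac\rho2\,\mathbb E\big[1-\tanh^2\gamma(0)\big]>0.$$

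By Wiener's lemma, the reciprocal of $\mathcal G[z]/z$ has absolutely summable coefficients. Therefore

$$\sum_k|\hat{\mathcal G}(k)|<\infty. \tag{B.4}$$

For $0<z\le1$ and almost every $\lambda$, equation (2) now gives

$$\mathcal G_\lambda[z]\,\big(1/\mathcal G[z]+\hat{\mathcal G}[z]-\lambda\big)=1.$$

The first factor is nonnegative, so $x=1/\mathcal G[z]+\hat{\mathcal G}[z]$ is at least $\lambda_+$. Integrating $\mathcal G_\lambda[z]=1/(x-\lambda)$ gives $F(x)=\mathcal G[z]$. Hence $\hat{\mathcal G}[z]=R(\mathcal G[z])$ and $\chi\le F(\lambda_+)$.

The sequence $M(t)=\sum_{k\ge t}\hat{\mathcal G}(k)$ therefore satisfies (13) and tends to zero.

### B.4 Removing the history

**The mean field converges.** By (B.2),

$$\lim|\bar m(t)-\bar m(s)|^2=C(2t)+C(2s)-2C(t+s),$$

which tends to zero as $t,s\to\infty$. So in the limiting process, $\bar m(t)$ converges in $L^2$ to a variable $m$ with $\mathbb Em^2=q$.

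At finite $N$, the field $\bar\gamma=\theta+\hat{\mathcal G}\bar m$ equals $h+J\bar m$. Boundedness of $J$ and Fatou's lemma show that $\bar\gamma(t)$ also converges in $L^2$. By (B.4), there is a variable $y$ with

$$\theta(t)\to y,\qquad\bar\gamma(t)\to y+R(\chi)m\qquad\text{in }L^2. \tag{B.5}$$

The process $S-\bar m$ has covariance $C(|t-s|)-C(t+s)$, so its time averages tend to zero in $L^2$. The same holds for $\gamma-\bar\gamma$, which equals $J(S-\bar m)+J^{1/2}\zeta$ at finite $N$. By (B.4), it then holds for $\phi=\gamma-\bar\gamma-\hat{\mathcal G}(S-\bar m)$.

Thus $m$ and $y+R(\chi)m$ are the time averages of $S$ and $\gamma$. In particular, $m$ and $y$ are shift-invariant functions of the distant future.

**Exchanging two spins.** Define

$$\omega(t)=\gamma(t)-\sum_{s=1}^t\hat{\mathcal G}(t-s)S(s),\qquad\xi(t)=\omega(t)-M(t)S(0).$$

By (6),

$$\xi(t)=\theta(t)+\phi(t)-M(t+1)S(0). \tag{B.6}$$

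The pair $(m,\omega)$ can be read in two ways. By (B.6), it is independent of the update noise. By its definition, it is a function of $(\gamma(0),S(1),\gamma(1),\dots)$.

Condition on $(m,\omega)$ and on $w(0)=1$. The first reading shows that $S(1)$ has mean $\tanh\omega(0)$. The second, with (B.1), shows that $S(0)$ has the same mean. On $w(0)=0$ the two spins are equal. Since $w(0)$ is independent of $(S(0),m,\omega)$, we obtain

$$(S(0),m,\omega)\overset d=(S(1),m,\omega),\qquad\mathbb E[S(0)\mid m,\omega]=\tanh\omega(0). \tag{B.7}$$

Let $\xi^+$ be the functional $\xi$ evaluated on the path shifted by one step. Direct substitution gives $\xi^+(t)=\omega(t+1)-M(t+1)S(1)$. By (B.7) and stationarity,

$$\big(S(0),m,\xi(\cdot+1)\big)\overset d=\big(S(1),m,\xi^+\big)\overset d=\big(S(0),m,\xi\big).$$

So $\xi$ can be shifted in time while $S(0)$ and $m$ are held fixed. Its time average is $y$, so $y$ can be held fixed too.

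Shift by $n$ and let $n\to\infty$. By (B.5) and (B.6), $\xi(n+t)-y-\phi(n+t)\to0$ in $L^2$. The process $\phi$ is centred Gaussian and independent of $(S(0),m,y)$. Hence $\psi=\xi-y$ is a stationary centred Gaussian process independent of $(S(0),m,y)$. This is equation (12), with some covariance $\Gamma$ for $\psi$.

**Identifying the parameters.** Given $(m,y)$ and $S(0)=\pm1$, the process $\omega$ has law $\mathcal N(y\pm M,\Gamma)$. Let $p_\pm$ be the probabilities of the two signs given $(m,y)$. Since $y$ is a function of $\omega$, the second part of (B.7) says that

$$p_+\,\mathcal N(y+M,\Gamma)(d\omega)=e^{2\omega(0)}\,p_-\,\mathcal N(y-M,\Gamma)(d\omega).$$

Tilting by $e^{2\omega(0)}$ shifts the mean at time $t$ by $2\Gamma(t)$. Comparing means gives $\Gamma=M$, and comparing total masses gives $p_+/p_-=e^{2y}$.

Thus $\mathbb E[S(0)\mid m,y]=\tanh y$. By stationarity this conditional mean also equals $m$. So $m=\tanh y$ and $q=\mathbb E\tanh^2y$.

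Finally, the update noise is independent of $(S(0),y,\psi)$. The limit is therefore $\mathsf P_\nu$, where $\nu$ is the law of $y$. ∎
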